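\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{\Large Two at a Time: A Characterization of the Attainable Regrets of Learning-while-Doing in Revenue Management}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a seller who prices several products, made from limited resources, without knowing the demand function. Optimal regret rates for this problem have been found one demand model at a time. We characterize all the guarantees that a pricing policy can offer. Assign to each candidate demand function a budget for lost revenue. For analytic demand with strongly concave revenue, one policy can meet all the budgets if and only if every two candidates either accept a common sales plan or can be told apart at a price that both can afford. The equivalence holds up to logarithmic factors in the budgets and in the season length, and a single learning-while-doing algorithm attains it.

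The characterization determines the value of information. It gives a formula for the minimax loss of every analytic parametric family. In a problem of size $n$ this loss is $n^\alpha$ up to logarithms, where $\alpha$ is rational, and every rational number in $[0,1/2]$ occurs. It gives the trade-off between the gain from a correct model and the loss from a wrong one. It also yields a non-parametric policy that is near-optimal at each demand function among all policies with near-optimal worst case. Finally, observing reservation prices reduces the loss of every analytic family to a power of $\log n$.
\end{abstract}

\section{Introduction}

A firm that sells a fixed stock under unknown demand has to learn from the same prices that earn its revenue. What this costs depends on what the firm knows beforehand and on what it sees of its customers. Wang, Deng and Ye \cite{wdy} organized the subject around four questions. Which learning strategy is best in each setting? How much revenue must be lost? What is it worth to know a parametric family that contains the demand function? And what is it worth to see reservation prices instead of purchases?

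For a single product they gave a non-parametric policy that loses $O^*(\sqrt n)$ in a problem of size $n$.\footnote{The notation $O^*$ hides a constant and a power of $\log n$.} They also exhibited a one-parameter family on which every policy loses at least a constant times $\sqrt n$. This settles the four questions only in part. The lower bound concerns one family, whereas a firm needs to know the value of its own information. Moreover, that information is rarely a set known with certainty to contain the truth. A firm may trust one model, regard a second as plausible, and still want protection if both fail.

We therefore study the whole function that maps each demand function to the loss of a policy, and ask which such functions are attainable. The answer is that all obstructions come from pairs. Two demand functions can be served by one policy if some vector of total sales is nearly optimal for both. They can also be served if some price distinguishes them before either has lost too much there. We prove that if every pair can be served in one of these two ways, then all demand functions can be served at once.

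Our contributions are the following.
\begin{enumerate}
\item We characterize the attainable losses in network revenue management with analytic demand (Theorems \ref{th:upper} and \ref{th:lower}). The set of candidates and their budgets are arbitrary. We need no rank or non-degeneracy condition on the resource constraints. It follows that every policy is matched, up to logarithmic factors, by one algorithm that tests prices around the most demanding candidate still consistent with the data.

\item We determine the minimax loss of every analytic family (Theorem \ref{th:family}). The familiar logarithmic and square-root rates are the two ends of a dense spectrum. The whole spectrum already appears among one-parameter families of linear demand curves.

\item We determine the cost of relying on a model (Theorem \ref{th:robust}). A loss $b\le\sqrt n$ that is attainable on the model can be combined with a loss of about $n/b$ on all other demand functions, analytic or not. This product is optimal unless the resource constraints alone fix the optimal sales. We also give a policy that is near-optimal at each demand function among all policies with worst-case loss $O^*(\sqrt n)$.

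\item We show that this trade-off disappears when valuations are observed (Theorem \ref{th:bids}). One policy then loses $O^*(1)$ on every analytic demand function and $O^*(n^{1/3})$ on all others.
\end{enumerate}

These results concern the dependence on $n$. We do not optimize the dependence on the number of products, and we make no claim of computational efficiency.

\section{Literature Review}

The model with known demand is due to Gallego and van Ryzin \cite{gvr1,gvr2}. Besbes and Zeevi \cite{bz1,bz2} introduced its learning version. For one product, Wang, Deng and Ye \cite{wdy} obtained the square-root rate up to logarithms, and Lei, Jasin and Sinha \cite{ljs} removed the logarithms. For networks, Chen, Jasin and Duenyas \cite{cjd1} approached this rate for very smooth demand. Miao and Wang \cite{mw} attained it up to logarithms, with polynomial dependence on the number of products, for a consumption matrix of full row rank.

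Faster rates are known for particular kinds of prior information. Broder and Rusmevichientong \cite{br} proved a square-root rate for general parametric families and a logarithmic rate for well-separated ones, in which every price is informative. Chen, Jasin and Duenyas \cite{cjd2} obtained a similar pair of results with resource constraints. Other work treats a known point on a linear demand curve \cite{kz}, historical sales data \cite{bsx}, repeated seasons with small inventories \cite{dbz}, and offline information under resource constraints \cite{ajs}. Each of these papers fixes a structure and derives its rate. We are not aware of a criterion that applies to an arbitrary family, or to guarantees that vary arbitrarily over a family.

On the value of observing valuations, Dai, Lin and Slivkins \cite{dls} treat one product with unlimited supply. They show that the minimax loss for monotone hazard rates falls from $n^{1/2}$ to $n^{1/3}$, up to logarithms, and that two-option menus suffice for this; see also \cite{hmr}. The exponent $1/3$ in Theorem \ref{th:bids} is theirs. We add resource constraints and a simultaneous guarantee for analytic demand.

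The closest result in form is that of Lattimore \cite{lattimore}, who characterized the attainable vectors of worst-case regrets, indexed by arms, in unstructured finite-armed bandits. His condition involves a sum over all arms. General complexity measures for structured bandits \cite{fgh} address the worst case over a class, and are aimed at losses of order $\sqrt n$ and above. Our interest is mainly in the range below $\sqrt n$.

Several of our tools have antecedents. In statistics, two-point moduli govern minimax and adaptive estimation of linear functionals over convex sets \cite{dl,cl}. Favoring the most demanding consistent hypothesis is in the spirit of Lepski's method \cite{lepski}. Our last pricing step is a form of the linear correction of Jasin \cite{jasin}, which was adapted to unknown demand in \cite{mw}. Our lower bound refines the change-of-measure arguments of \cite{br,wdy}.

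\section{Problem Formulation}

\subsection{Model and Assumptions}

There are $d$ products and finitely many resources. A sale of product $i$ consumes the $i$th column of a nonnegative matrix $A$, which has no zero column. In the problem of size $n$ the season is $[0,n]$ and the initial inventory is $nx$, where $x>0$. This is equivalent to scaling the demand rate by $n$ over a season of unit length. The feasible average sales rates form the polytope
$$Y=\{y\in\mathbb R^d:\ y\ge0,\ Ay\le x\}.$$
We call its elements \emph{plans}.

At time $t$ the seller posts a price vector $p_t$ in a cube $P\subset\mathbb R_+^d$ of side one, or the cut-off price $p_\infty$, which stops all sales. The cumulative sales $N(t)\in\mathbb Z^d$ form a Poisson process with controlled intensity $f(p_t)$, where $f(p_\infty)=0$. A policy is a predictable, possibly randomized, price process with $AN(n)\le nx$ almost surely. The demand function $f$ is unknown.

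We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\nabla f$ for the Jacobian. Fix constants $0<m\le1\le M$.

\medskip
\noindent{\bf Assumption 1.} For all $p,p'\in P$:
\begin{enumerate}
\item Boundedness and regularity: $m\le f_i(p)\le M$, and $f$ and $\nabla f$ are $M$-Lipschitz.
\item Law of demand: $(p-p')\cdot(f(p)-f(p'))\le-m|p-p'|^2$. Hence $\|\nabla f(p)^{-1}\|\le1/m$, and the gradient of revenue with respect to the sales rates is
$$\phi_f(p)=p+(\nabla f(p)^\top)^{-1}f(p).$$
\item Strong concavity of revenue in the sales rates:
$$p'\cdot f(p')\le p\cdot f(p)+\phi_f(p)\cdot(f(p')-f(p))-m|p'-p|^2.$$
\item Interior optimum: there is a price $p_f$, at distance at least $m$ from the boundary of $P$, such that $y_f=f(p_f)$ lies in $Y$ and maximizes $\mu_f\cdot y$ over $Y$, where $\mu_f=\phi_f(p_f)$.
\end{enumerate}
Let $\Gamma=\Gamma(m,M)$ be the class of such functions. By items 3 and 4, $p_f$ is the unique maximizer of $p\cdot f(p)$ subject to $f(p)\in Y$. For one product, Assumption 1 follows from that of \cite{wdy} when demand is bounded away from zero and the optimal price is uniformly interior.

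For $s\in\{2,3,\dots,\infty\}$, let $\Gamma^s$ consist of the $s$ times continuously differentiable $f\in\Gamma$ with
$$|\partial^lf_i/\partial p_j^l|\le M^l\,l!\quad\mbox{for all $i,j$ and all integers }1\le l\le s.$$
We call the members of $\Gamma^\infty$ \emph{analytic}. By Cauchy's estimates, every compact real-analytic parametric family in $\Gamma$ lies in $\Gamma^\infty$ once $M$ is large enough. The class $\Gamma^\infty$ itself is non-parametric.

Throughout, $c$ and $C$ denote positive constants that depend only on $m,M,P,A,x$ and may change from line to line. They do not depend on the family of candidates or on the budgets.

\subsection{Regret Objective}

We measure the \emph{loss} of a policy $\pi$ against the deterministic optimum:
$$L_n^\pi(f)=n\,p_f\cdot y_f-E_f\int_0^np_t\cdot dN(t).$$
Dividing by $n\,p_f\cdot y_f$ gives the relative regret used in \cite{bz1,wdy}. Lemma \ref{lem:loss} below shows that $0\le L_n^\pi(f)\le Cn$.

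The minimax objective for a family $\Lambda\subseteq\Gamma$ is $\inf_\pi\sup_{f\in\Lambda}L_n^\pi(f)$. We pose a more general problem. A \emph{profile} is any function $B:\Lambda\to[1,\infty)$, and $B(f)$ is the \emph{budget} of $f$. Both $\Lambda$ and $B$ may depend on $n$. We ask whether one policy satisfies $L_n^\pi(f)\le B(f)$ for every $f\in\Lambda$.

\section{Main Results: Profile Pricing Algorithm}

\subsection{Preliminary Ideas}

Revenue is lost by posting the wrong prices and by ending the season with the wrong total sales. To measure the two effects, define
$$Z_f(t)=\int_0^t|p_u-p_f|^2du,\qquad G_f(y)=|y-y_f|^2+\mu_f\cdot(y_f-y),$$
with the convention $|p_\infty-p_f|=1$. For $y\in Y$ both terms of $G_f(y)$ are nonnegative. The second is the value of the scarce resources that the plan $y$ leaves unused.

\begin{lemma}\label{lem:loss}
For every policy and every $f\in\Gamma$, with $\hat y=N(n)/n$, we have
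\begin{align*}
0\le L_n^\pi(f)&\le E_f\big[CZ_f(n)+n\mu_f\cdot(y_f-\hat y)\big],\\
E_f\big[Z_f(n)+nG_f(\hat y)\big]&\le C(1+L_n^\pi(f)).
\end{align*}
\end{lemma}

The optimal solution depends only on the value and the slope of demand at the optimal price. The next lemma is a quantitative form of this fact. Put
$$\eta(f,g)=|f(p_f)-g(p_f)|+\|\nabla f(p_f)-\nabla g(p_f)\|.$$

\begin{lemma}\label{lem:stable}
For $f,g\in\Gamma$, we have $|p_f-p_g|^2+|\mu_f-\mu_g|^2+G_f(y_g)+G_g(y_f)\le C\eta(f,g)^2$.
\end{lemma}

Both lemmas are proved in the Appendix. Lemma \ref{lem:loss} suggests the central definition. Given a profile $B$ and a size $n$, we say that $f$ and $g$ \emph{share a plan} if some $y\in Y$ satisfies
\begin{equation}\label{share}
nG_f(y)\le B(f)\quad\mbox{and}\quad nG_g(y)\le B(g).
\end{equation}
We say that they are \emph{separated} if some $p\in P$ satisfies
\begin{equation}\label{separate}
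|f(p)-g(p)|^2\ge\max\left\{\frac1n,\ \frac{|p-p_f|^2}{B(f)},\ \frac{|p-p_g|^2}{B(g)}\right\}.
\end{equation}
Telling $f$ from $g$ at the price $p$ takes time of order $|f(p)-g(p)|^{-2}$. Condition (\ref{separate}) says that this experiment fits within the season and within both budgets.

The profile $B$ is \emph{compatible at size $n$} if every two members of $\Lambda$ share a plan or are separated. Compatibility is preserved when budgets are increased.

\subsection{Profile Pricing Algorithm}

Let $n\ge3$, fix $s$, and put
$$\Xi=n^{d/(2s)}(\log n)^{d+4}.$$
In the analytic case $s=\infty$ this is a power of $\log n$.

\begin{theorem}\label{th:upper}
Let $\Lambda\subseteq\Gamma^s$ and let $B$ be compatible at size $n/\Xi$. Then the policy $\pi$ given by Algorithm PPA satisfies
$$L_n^\pi(f)\le C\,\Xi\,B(f)\quad\mbox{for every }f\in\Lambda.$$
The same conclusion holds for any $\Lambda\subseteq\Gamma$ under the following weaker hypothesis.
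\begin{enumerate}
\item[(H)] Whenever $f,g\in\Lambda$ and $\eta(f,g)^2B(f)\le1$, either $f$ and $g$ share a plan at size $n/\Xi$, or they are separated at that size and both belong to $\Gamma^s$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:lower}
There is a constant $C$ such that, for every size $n$ and every policy $\pi$, the profile $B(f)=C(1+L_n^\pi(f))$ on $\Gamma$ is compatible at size $n$.
\end{theorem}

For analytic demand, compatibility is thus necessary and sufficient, up to logarithmic factors in the budgets and in the size. Applying Theorem \ref{th:upper} to the profile of Theorem \ref{th:lower} shows that no other algorithm is needed.

\begin{corollary}
Let $s=\infty$. For every policy $\pi'$ for the problem of size $n/\Xi$, there is a profile for which Algorithm PPA satisfies $L_n^\pi(f)\le C\Xi\,(1+L_{n/\Xi}^{\pi'}(f))$ for all $f\in\Gamma^\infty$.
\end{corollary}

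The algorithm uses one geometric subroutine. It moves a plan slightly so that nearly exhausted resources become exactly exhausted.

\begin{lemma}\label{lem:round}
For $y_0\in Y$ and $\rho>0$ there is a plan $\bar y=\mathrm{Round}(y_0,\rho)$ such that $G_f(\bar y)\le C(G_f(y)+\rho^2)$ for all $f\in\Gamma$ and all $y\in Y$ with $|y-y_0|\le\rho$.
\end{lemma}

The proof is in the Appendix. The parameters of the algorithm are
$$\nu=\sqrt{\Xi/n},\quad \bar s=\min\{s,\lceil\log n\rceil\},\quad \kappa=(\log n)^{3/2},\quad \omega=\epsilon^2(1+\log\bar s)^{-d},$$
where $\epsilon\in(0,1)$ is a small constant fixed in the proof of Lemma \ref{lem:progress}.

\noindent\hrulefill

\noindent{\bf Algorithm PPA (Profile Pricing Algorithm):}

\medskip
\noindent{\bf Step 1. Initialization:} For $f\in\Lambda$, let $\sigma_f$ be the largest integer power of $2$ not exceeding $B(f)^{-1/2}$. Set $U=\{f\in\Lambda:\sigma_f\ge\nu\}$.

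\medskip
\noindent{\bf Step 2. Learn:} Repeat the following round.
\begin{enumerate}[(a)]
\item Choose a \emph{leader} $f^\circ\in U$ with the largest value of $\sigma_f$. Set
$$\sigma=\sigma_{f^\circ},\qquad q=p_{f^\circ},\qquad h=\max\Big\{\nu,\ \sup_{g\in U}\sigma_g|p_g-q|\Big\},\qquad w(p)=h+\sigma|p-q|.$$
\item Starting from $P$, split a cube $Q$ into $2^d$ equal cubes as long as
$$\mathrm{diam}\,Q>\epsilon\min\Big\{n^{-1/(2\bar s)},\ \min_{p\in Q}w(p)/\sigma\Big\}.$$
The \emph{grid} consists of the vertices of the final cubes and, in each of them, the $\bar s^{\,d}$ tensor-product Chebyshev nodes.
\item Post each grid price $p$ for time $\kappa/w(p)^2$, and let $\hat f(p)$ be the observed sales rate.
\item Delete from $U$ every $g$ such that $|g(p)-\hat f(p)|>\omega w(p)$ at some grid price.
\item If $h\le8\nu/m$ and $U$ still contains some $f^*$ with $\sigma_{f^*}=\sigma$, set $q^*=p_{f^*}$ and $\bar y=\mathrm{Round}(y_{f^*},\nu/\sigma)$, and go to Step 3.
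\end{enumerate}

\noindent{\bf Step 3. Sell the plan:} Let $v_t=(t\bar y-N(t))/(n-t)$, and post
$$p_t=q^*-\frac2m\,v_{t-}$$
until the first time $\zeta$ at which $|v_t|\ge m^2/4$ or $t\ge n-4/m$. Post $p_\infty$ afterwards.

\medskip
\noindent{\bf Safety rule:} Switch to $p_\infty$ for good if $U$ is empty, or if one more sale of some product would exceed the inventory.

\noindent\hrulefill

Every choice in Step 2 is a function of finitely many observed counts, so no measurability condition on $\Lambda$ or $B$ is needed.

The weight $w$ is the key to the algorithm. Every surviving candidate $g$ satisfies $\sigma_g|p-p_g|\le w(p)$. Hence $w(p)^{-2}$ is a length of time for which all survivors can afford the price $p$. Conversely, $w$ is determined up to constants by just two survivors: the leader, and the one that attains $h$. A condition on pairs therefore suffices to make $w$ shrink. In each round, either all the most demanding candidates are refuted or $h$ is halved.

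\section{Proof of Theorem \ref{th:upper}}

Since the loss is at most $Cn$, we may assume that $\Xi\le n$ and that $n$ exceeds any fixed constant. We replace $B(f)$ by $\sigma_f^{-2}$. This increases it by a factor less than $4$ and preserves (H). Put $\rho_f=\nu/\sigma_f$. Sharing a plan at size $n/\Xi=\nu^{-2}$ then means that $G_f(y)\le\rho_f^2$ and $G_g(y)\le\rho_g^2$ for some $y\in Y$. In every round,
\begin{equation}\label{ranges}
n^{-1/2}\le\nu\le\sigma\le1,\qquad \nu\le h\le\sigma\sqrt d.
\end{equation}

We first record what agreement on the grid implies at other prices.

\begin{lemma}\label{lem:grid}
The grid has at most $C_\epsilon\,n^{d/(2s)}(\log n)^{d+1}$ points. Suppose that $f$ and $g$ both survive the round. If $\epsilon$ is small enough, then for all $p\in P$,
\begin{align}
|f(p)-g(p)|&\le C\epsilon^2\big(w(p)+w(p)^2/\sigma^2\big),\label{rough}\\
|f(p)-g(p)|&\le C\epsilon\,w(p)\qquad\mbox{if }f,g\in\Gamma^s.\label{smooth}
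\end{align}
Here $C$ does not depend on $\epsilon$.
\end{lemma}

\noindent{\bf Proof.} See Appendix \ref{app:grid}. $\Box$

\medskip
The next lemma is the only place where (H) is used. It holds on every sample path.

\begin{lemma}\label{lem:progress}
Let $\epsilon$ be small enough. Suppose that $f$ and $g$ survive a round and that $\sigma_f=\sigma$. Then
\begin{equation}\label{progress}
\sigma_g|p_f-p_g|\le h/4+2\nu/m.
\end{equation}
If moreover $h\le8\nu/m$, then $f$ and $g$ share a plan.
\end{lemma}

\noindent{\bf Proof.} The constants $C$ in this proof do not depend on $\epsilon$. Write $u=f-g$, $\delta=|p_f-p_g|$ and $\eta=\eta(f,g)$. Note that $\sigma_g\le\sigma$. Since $\sigma|p_f-q|\le h$, we have
\begin{equation}\label{recenter}
w(p)\le2h+\sigma|p-p_f|.
\end{equation}
Put $H=\sigma+h/\sigma$, which is at most $1+\sqrt d$. The ball of radius $\epsilon H$ about $p_f$ lies in $P$. On this ball $w\le3\sigma H$, so (\ref{rough}) gives $|u|\le C\epsilon^2H^2$. Since $\nabla u$ is $2M$-Lipschitz, Taylor's formula gives $\epsilon H\|\nabla u(p_f)\|\le C\epsilon^2H^2$. Therefore
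\begin{equation}\label{local}
\eta\le C\epsilon(\sigma+h/\sigma).
\end{equation}
By (H), one of three cases occurs.

\emph{Case 1: $\eta>\sigma$.} The term $C\epsilon\sigma$ in (\ref{local}) is at most $\eta/2$, so $\eta\le C\epsilon h/\sigma$. Lemma \ref{lem:stable} gives $\sigma_g\delta\le C\epsilon h\le h/4$ and $G_g(y_f)\le C\epsilon^2h^2/\sigma^2$. If $h\le8\nu/m$, the last bound is at most $\rho_g^2$, and $y_f$ is a shared plan.

\emph{Case 2: $f$ and $g$ share a plan.} Only (\ref{progress}) needs proof. We have $|y_f-y_g|\le\rho_f+\rho_g\le2\rho_g$. By the law of demand,
$$m\delta\le|g(p_f)-g(p_g)|\le|u(p_f)|+2\rho_g.$$
By (\ref{rough}), (\ref{recenter}) and (\ref{ranges}), $\sigma_g|u(p_f)|\le C\epsilon^2(\sigma h+h^2/\sigma)\le C\epsilon^2h$. Multiplying the display by $\sigma_g/m$ gives (\ref{progress}).

\emph{Case 3: $f,g\in\Gamma^s$ are separated by a price $p$.} This means that
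$$|u(p)|\ge\max\{\nu,\ \sigma|p-p_f|,\ \sigma_g|p-p_g|\}.$$
By (\ref{smooth}) and (\ref{recenter}), $|u(p)|\le C\epsilon(2h+|u(p)|)$, and hence $|u(p)|\le C\epsilon h$. It follows that
$$\sigma_g\delta\le\sigma|p-p_f|+\sigma_g|p-p_g|\le2|u(p)|\le h/4.$$
It also follows that $\nu\le C\epsilon h<mh/8$, so this case cannot occur when $h\le8\nu/m$. $\Box$

\begin{lemma}\label{lem:rounds}
Step 2 has at most $C\log n$ rounds. The total number $T$ of tested prices satisfies $\kappa T\le\Xi/2$, and Step 2 ends at a time $\tau\le n/2$.
\end{lemma}

\noindent{\bf Proof.} Consider a round that is followed by another, with parameters $\sigma',q',h'$. Suppose that $\sigma'=\sigma$. Then $h>8\nu/m$, for otherwise Step 2 would have ended. Applying (\ref{progress}) with $f$ equal to the new leader gives $h'\le h/2$.

Otherwise $\sigma'\le\sigma/2$. Every survivor $g$ satisfies
$$\sigma_g|p_g-q'|\le\sigma_g|p_g-q|+\sigma'|q'-q|\le2h,$$
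so $h'\le2h$. In both cases $\sigma^2h$ is at least halved. By (\ref{ranges}) it stays between $n^{-3/2}$ and $\sqrt d$, which bounds the number of rounds.

Lemma \ref{lem:grid} now gives $\kappa T\le Cn^{d/(2s)}(\log n)^{d+7/2}\le\Xi/2$. Since $w\ge\nu$, we get $\tau\le\kappa T/\nu^2\le n/2$. $\Box$

\medskip
Next we show that Step 3 sells a good plan at small cost, although it does not know $f$.

\begin{lemma}\label{lem:sell}
Let $f\in\Gamma$ and $\rho>0$. Consider any learning procedure that, when run with unlimited stock, stops at a time $\tau\le n/2$. Suppose that with probability at least $1-1/n$ it outputs a plan $\bar y$ and a price $q^*$ at distance at least $m$ from the boundary of $P$, such that
\begin{equation}\label{handover}
Z_f(\tau)\le n\rho^2,\qquad |N(\tau)-\tau y_f|\le n\rho,\qquad |q^*-p_f|\le\rho,\qquad G_f(\bar y)\le\rho^2.
\end{equation}
Then this procedure followed by Step 3, with the safety rule, has loss at most $C(n\rho^2+\log n)$.
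\end{lemma}

\noindent{\bf Proof.} We may assume that $\rho<m^2/12$ and $n>8/m$, since otherwise the bound is trivial. We condition on a history up to $\tau$ that satisfies (\ref{handover}). The other histories contribute at most $C$ to the upper bound in Lemma \ref{lem:loss}.

We have $|\bar y-y_f|\le\rho$, so $|v_\tau|\le3\rho<m^2/4$ and $\bar y_i\ge m/2$. Up to time $\zeta$ the prices of Step 3 lie in $P$, and
\begin{equation}\label{stock}
n\bar y-N(t-)=(n-t)(\bar y+v_{t-}).
\end{equation}
Each coordinate of the right side is at least $(4/m)(m/4)=1$. Since $N$ is nondecreasing and $\bar y\in Y$, the inventory does not trigger the safety rule before $\zeta$, either during learning or afterwards.

Let $\Phi_t=(n-t)|v_t|^2=|t\bar y-N(t)|^2/(n-t)$. On $(\tau,\zeta)$ its drift is
$$|v_t|^2+2v_t\cdot(\bar y-f(p_t))+\frac{\sum_if_i(p_t)}{n-t}.$$
The law of demand gives $v_t\cdot(f(p_t)-f(q^*))\ge2|v_t|^2$. Also $|\bar y-f(q^*)|\le C\rho$. So the drift is at most $-2|v_t|^2+C\rho^2+dM/(n-t)$. The process is bounded up to $\zeta$, and Dynkin's formula yields
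$$E\Big[\Phi_\zeta+2\int_\tau^\zeta|v_t|^2dt\Big]\le C(n\rho^2+\log n).$$

By the definition of $\zeta$, we have $n-\zeta\le4/m+16\Phi_\zeta/m^4$. By (\ref{stock}), $|n\bar y-N(n)|\le C(n-\zeta)$. Therefore
$$Z_f(n)+\mu_f\cdot(ny_f-N(n))\le C\Big(n\rho^2+\int_\tau^\zeta|v_t|^2dt+n-\zeta\Big).$$
Taking expectations and applying Lemma \ref{lem:loss} completes the proof. $\Box$

\medskip
Finally, we verify (\ref{handover}) for Step 2. Let $f\in\Lambda$ be the true demand function. If $\sigma_f<\nu$, then $\Xi B(f)>n$ and there is nothing to prove. So assume that $f$ is initially in $U$.

A Poisson variable $X$ with mean $\lambda$ satisfies
\begin{equation}\label{poisson}
\Pr(|X-\lambda|>z)\le2\exp\Big(-\frac{z^2}{2(\lambda+z)}\Big).
\end{equation}
Since $w$ is bounded, each test deletes $f$ with conditional probability at most $2d\exp(-c\omega^2\kappa)$. This is at most $n^{-2}$ for large $n$, because $\omega^{-1}\le C(\log\log n)^d$. There are at most $n$ tests, so $f$ is never deleted with probability at least $1-1/n$.

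On this event, $|p-p_f|\le w(p)/\sigma_f$ in every round. Summing over all tests and using Lemma \ref{lem:rounds}, we obtain
\begin{align*}
Z_f(\tau)&\le\kappa T/\sigma_f^2\le n\rho_f^2,\\
|N(\tau)-\tau y_f|&\le\sum\frac{\kappa}{w(p)^2}\Big(\omega w(p)+\frac{Mw(p)}{\sigma_f}\Big)\le\frac{C\kappa T}{\nu\sigma_f}\le Cn\rho_f.
\end{align*}
In the last round, apply Lemma \ref{lem:progress} to $f^*$ and $f$. It gives $|q^*-p_f|\le4\rho_f/m$. It also gives a plan $y$ with $|y-y_{f^*}|\le\nu/\sigma$ and $G_f(y)\le\rho_f^2$. Since $\nu/\sigma\le\rho_f$, Lemma \ref{lem:round} shows that $G_f(\bar y)\le C\rho_f^2$.

Thus (\ref{handover}) holds with $\rho=C\rho_f$. By Lemma \ref{lem:sell} the loss is at most $C(n\rho_f^2+\log n)\le C\Xi B(f)$, and Theorem \ref{th:upper} is proved. $\Box$

\section{Lower Bounds}

We use two standard facts. Let $\mathcal K$ be the Kullback--Leibler divergence between the laws of the history under $f$ and under $g$, up to a stopping time $\tau\le n$. The likelihood formula for point processes \cite{bremaud} gives
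\begin{equation}\label{kl}
\mathcal K=E_f\int_0^\tau\sum_i\Big(f_i\log\frac{f_i}{g_i}-f_i+g_i\Big)(p_t)\,dt\le\frac1mE_f\int_0^\tau|f(p_t)-g(p_t)|^2dt,
\end{equation}
where the integrands vanish at $p_\infty$. Second, if two events determined by this history cover the sample space, then \cite[Lemma 2.6]{tsybakov}
\begin{equation}\label{bh}
\Pr\nolimits_f(\mathcal E_f)+\Pr\nolimits_g(\mathcal E_g)\ge\tfrac12e^{-\mathcal K}.
\end{equation}

\noindent{\bf Proof of Theorem \ref{th:lower}.} Let $B=C_0(1+L_n^\pi)$, and suppose that $f$ and $g$ neither share a plan nor are separated. Let $\tau$ be the first time at which $Z_f(t)=B(f)$ or $Z_g(t)=B(g)$, and let $\tau=n$ if there is no such time. Since (\ref{separate}) fails at every price, (\ref{kl}) gives
$$\mathcal K\le\frac1mE_f\Big[\frac\tau n+\frac{Z_f(\tau)}{B(f)}+\frac{Z_g(\tau)}{B(g)}\Big]\le\frac3m.$$
Define
$$\mathcal E_f=\{Z_f(\tau)=B(f)\}\cup\{\tau=n,\ nG_f(N(n)/n)>B(f)\},$$
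and define $\mathcal E_g$ in the same way. If $\tau<n$, one of the two events occurs by the definition of $\tau$. If $\tau=n$, one of them occurs because $N(n)/n$ lies in $Y$ and is not a shared plan.

By Lemma \ref{lem:loss} and Markov's inequality, $\Pr_f(\mathcal E_f)$ and $\Pr_g(\mathcal E_g)$ are each at most $C/C_0$. For $C_0>4Ce^{3/m}$ this contradicts (\ref{bh}). $\Box$

\medskip
For a constant profile, the characterization reduces to one number:
\begin{equation}\label{modulus}
V_n(\Lambda)=1+\sup_{f,g\in\Lambda}\ \min_{p\in P}\ \frac{|p-p_f|^2+|p-p_g|^2}{|f(p)-g(p)|^2+1/n}.
\end{equation}

\begin{lemma}\label{lem:constant}
If the constant profile $b$ is compatible at size $n$, then $V_n(\Lambda)\le Cb$. Conversely, the constant profile $CV_n(\Lambda)$ is compatible at every size $n'\le n$.
\end{lemma}

\noindent{\bf Proof.} If $f$ and $g$ are separated by $p$, the ratio in (\ref{modulus}) at $p$ is at most $2b$. If they share a plan, the law of demand gives $m|p_f-p_g|\le|f(p_f)-g(p_f)|+2\sqrt{b/n}$. The ratio at $p_f$ is then at most $Cb$.

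For the converse let $b=V_n(\Lambda)$, and let $p$ attain the minimum for the pair $f,g$. If $|f(p)-g(p)|^2\ge1/n'$, then $p$ separates the pair with budgets $2b$. Otherwise $p_f$ and $p_g$ are both within $\sqrt{2b/n'}$ of $p$, so $|y_f-y_g|\le\rho$ with $\rho=C\sqrt{b/n'}$. Apply Lemma \ref{lem:round} with $y_0=y_f$, first to $f$ and $y=y_f$, then to $g$ and $y=y_g$. It shows that $\mathrm{Round}(y_f,\rho)$ is a shared plan with budgets $Cb$. $\Box$

\medskip
With only finitely many derivatives, pairs no longer determine the loss. Some polynomial factor in Theorem \ref{th:upper} is therefore necessary when $s<\infty$.

\begin{proposition}\label{prop:needle}
Let $d=1$, $A=1$, $x=2$ and $P=[1/2,3/2]$, and let $s$ be finite. For suitable $m,M$ and all large $n$, some $\Lambda\subset\Gamma^s$ has $V_n(\Lambda)\le Cn^{s/(2s+1)}$ and minimax loss at least $c\sqrt n$. The constants here may depend on $s$.
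\end{proposition}

\noindent{\bf Proof.} Let $f(p)=1-p/2$, so that $p_f=1$. Let $g(p)=f(p)-t(p-1)$ with $t=n^{-1/4}$. Then $|y_f-y_g|\ge ct$.

Cut $[5/4,3/2]$ into $J=\lceil n^{1/(4s+2)}\rceil$ equal intervals. Obtain $g_j$ by subtracting from $g$ a fixed smooth nonnegative bump, rescaled to the $j$th interval and to height $cJ^{-s}$. For small $c$ the bump and its first $s$ derivatives are uniformly small. So $g_j\in\Gamma^s$, with the same optimal price and plan as $g$. Let $\Lambda=\{f,g_1,\dots,g_J\}$.

In (\ref{modulus}), pairs $g_i,g_j$ contribute zero. Pairs $f,g_j$ contribute at most $CJ^{2s}$, as we see by taking $p$ at the peak of the bump. This proves the bound on $V_n$.

Suppose that $L_n^\pi(f)\le\sqrt n$. Then $E_fZ_f(n)\le C\sqrt n$. So for some $j$, the expected time spent in the $j$th interval under $f$ is at most $C\sqrt n/J$. For the pair $f,g_j$ and $\tau=n$, (\ref{kl}) gives $\mathcal K\le C\sqrt n\,(t^2+J^{-2s-1})\le C$. The vector $N(n)/n$ is at distance at least $ct$ from $y_f$ or from $y_g$. By (\ref{bh}) and Lemma \ref{lem:loss}, $1+L_n^\pi(f)+L_n^\pi(g_j)\ge cnt^2=c\sqrt n$. $\Box$

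\section{The Value of Information}

In this section $s=\infty$, so that $\Xi=(\log n)^{d+4}$.

\subsection{Knowing a Parametric Family}

\begin{theorem}\label{th:family}
\begin{enumerate}[(a)]
\item For every nonempty $\Lambda\subseteq\Gamma^\infty$,
$$cV_n(\Lambda)\le1+\inf_\pi\sup_{f\in\Lambda}L_n^\pi(f)\le C(\log n)^{d+4}\,V_n(\Lambda).$$
\item Let $\Lambda=\{f_\theta:\theta\in\Theta\}\subseteq\Gamma$, where $\Theta$ is compact and semialgebraic and $f_\theta(p)$ is real-analytic in a neighborhood of $\Theta\times P$. Then there is a rational $\alpha\in[0,1/2]$ such that $V_n(\Lambda)/n^\alpha$ has a finite positive limit.
\item Every rational $\alpha\in[0,1/2]$ occurs, for one product and a one-parameter family of linear demand curves.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof.} Part (a) follows from Theorems \ref{th:upper} and \ref{th:lower} and Lemma \ref{lem:constant}.

For (b) we use a theorem of van den Dries \cite{vdd}. Consider sets and functions defined from polynomials and from analytic functions restricted to compact boxes, using inequalities, Boolean operations and quantifiers. Every positive function on $[1,\infty)$ that is definable in this way is asymptotic to a positive constant times a rational power of its argument.

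The price $p_{f_\theta}$ is the unique maximizer of $p\cdot f_\theta(p)$ subject to $f_\theta(p)\in Y$, so it is a definable function of $\theta$. Hence (\ref{modulus}) is a definable function of the real variable $n$, which gives the rational exponent $\alpha$. We have $\alpha\ge0$ since $V_n\ge1$. We have $\alpha\le1/2$ by part (a) and Theorem \ref{th:robust}(b) below, whose proof does not use the present theorem.

For (c), a constant family has $\alpha=0$. For the other values take $A=1$, $x=2$, $P=[1/2,3/2]$, a rational $a\in(0,1]$, and
$$f_t(p)=\tfrac12+t^{1+a}-\big(\tfrac12+t\big)(p-1),\qquad 0\le t\le\tfrac16.$$
This family is polynomial in $\theta=t^{1/j}$, where $j$ is the denominator of $a$. The optimal price is
$$p(t)=1-\frac{t-t^{1+a}}{1+2t}\le1,$$
and it is Lipschitz in $t$. If $t'=t+\delta$ with $\delta>0$, then $f_{t'}(p(t))-f_t(p(t))\ge\delta^{1+a}$. Choosing $p=p(t)$ in (\ref{modulus}) gives
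$$V_n\le1+\sup_{\delta>0}\frac{C\delta^2}{\delta^{2+2a}+1/n}\le Cn^{a/(1+a)}.$$
Now consider the pair $f_0,f_t$ with $t=n^{-1/(2+2a)}$ and $n$ large, so that $1-p(t)\ge t/2$. At every $p$, the numerator in (\ref{modulus}) is at least $c(t^2+|p-1|^2)$ and the denominator is at most $3t^{2a}(t^2+|p-1|^2)$. So $V_n\ge ct^{-2a}$. Hence $\alpha=a/(1+a)$, which ranges over all rationals in $(0,1/2]$. $\Box$

\medskip
For instance, the family $\frac12+\theta^3-(\frac12+\theta^2)(p-1)$, with $0\le\theta\le6^{-1/2}$, has minimax loss $n^{1/3}$ up to logarithms. Deleting the term $\theta^3$ gives a part of the hard family of \cite{wdy}, whose minimax loss is $n^{1/2}$.

\subsection{Relying on a Model That May Be Wrong}

Define the \emph{scarcity margin} of $f$ by
$$\Delta_f=\inf_{y\in Y\setminus\{y_f\}}\frac{\mu_f\cdot(y_f-y)}{|y_f-y|}.$$
It vanishes unless $y_f$ is a vertex of $Y$, and we then read $\Delta_f^{-2}$ as $\infty$. For one product with $A=1$ it is the shadow price of inventory.

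\begin{theorem}\label{th:robust}
\begin{enumerate}[(a)]
\item Let $\Lambda\subseteq\Gamma^\infty$ and $V_n(\Lambda)\le b\le\sqrt n$. One policy has loss $O^*(b)$ on $\Lambda$ and $O^*(n/b)$ on all of $\Gamma$.
\item One policy has loss $O^*(\min\{\sqrt n,\Delta_f^{-2}\})$ at every $f\in\Gamma$.
\item Let $\pi$ be any policy and $W=1+\sup_{g\in\Gamma}L_n^\pi(g)$. Then every $f\in\Gamma(2m,M/2)$ satisfies
$$1+L_n^\pi(f)\ge c\min\{n/W,\ \Delta_f^{-2}\}.$$
\end{enumerate}
\end{theorem}

By (c), the trade-off in (a) is optimal as soon as $\Lambda$ contains one function of $\Gamma(2m,M/2)$ with zero margin. Part (c) also shows that no policy with worst-case loss $O^*(\sqrt n)$ improves on (b) by more than logarithmic factors at any such function, whatever its margin. In this sense the advice of \cite{wdy} to dispense with parametric models is right for a firm that insists on the best worst case. For other firms, (a) gives the terms of the exchange.

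\medskip
\noindent{\bf Proof.} For (a) and (b) we define a profile on all of $\Gamma$ and verify (H). Let $C_0$ be a large constant. A plan shared at size $n$ is also shared at size $n/\Xi$.

(a) Let $B=C_0b$ on $\Lambda$ and $B=C_0n/b$ elsewhere. Pairs in $\Lambda$ satisfy (H) by Lemma \ref{lem:constant}. Every other pair has $B(f)B(g)\ge C_0^2n$. If $\eta(f,g)^2B(f)\le1$, Lemma \ref{lem:stable} gives $nG_g(y_f)\le Cn/B(f)\le B(g)$. So $y_f$ is a shared plan.

(b) Let $B(f)=C_0\min\{\sqrt n,\Delta_f^{-2}\}$, which is at least $1$ since $\Delta_f\le C$. Suppose that $\eta(f,g)^2B(f)\le1$. We show that $y_g$ is a shared plan. If $B(f)=C_0\sqrt n$, Lemma \ref{lem:stable} gives $nG_f(y_g)\le Cn/B(f)\le B(f)$. Otherwise it gives $|\mu_f-\mu_g|<\Delta_f$. Then $\mu_g\cdot(y_f-y)>0$ for every $y\in Y\setminus\{y_f\}$, and so $y_g=y_f$.

(c) There is a unit vector $v$ with $\mu_f\cdot v=-\Delta_f$ and $y_f+r_0v\in Y$, where $r_0>0$ depends only on $Y$. Indeed, if $y_f$ is a vertex, then $Y$ agrees near $y_f$ with its tangent cone. Otherwise $\mu_f\cdot y$ is constant on the smallest face containing $y_f$, and we let $v$ point to the farthest vertex of that face.

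Put $\xi=2\Delta_f+C_0\sqrt{W/n}$. It suffices to show that $1+L_n^\pi(f)\ge c/\xi^2$, and we may assume that $\xi$ is below a small constant. The vector $a_f=p_f-\mu_f$ satisfies $\nabla f(p_f)^\top a_f=-y_f$, so $|a_f|\ge m/M$. Hence there is a matrix $D$ with
$$D^\top(a_f-\xi v)=\xi\,\nabla f(p_f)^\top v,\qquad\|D\|\le C\xi.$$
Let $g(p)=f(p)+D(p-p_f)$. Appendix \ref{app:perturb} shows that $g\in\Gamma$. By construction, $g(p_f)=y_f$ and $\phi_g(p_f)=\mu_f+\xi v$.

Write $\delta=|p_f-p_g|$. Then $|\mu_g-\mu_f-\xi v|\le C\delta$ and $|y_f-y_g|\le M\delta$. The optimality of $y_g$ gives
$$0\ge\mu_g\cdot(y_f+r_0v-y_g)\ge r_0(\xi-\Delta_f)-C\delta.$$
Thus $|y_f-y_g|\ge m\delta\ge c\xi$.

Take the profile $B$ of Theorem \ref{th:lower}, which is at most $CW$. A shared plan would force $|y_f-y_g|\le C\sqrt{W/n}$, and this is false when $C_0$ is large. So $f$ and $g$ are separated by some price $p$, and $p\ne p_f$ since $f(p_f)=g(p_f)$. Now (\ref{separate}) gives $\|D\|^2\ge1/B(f)$, as required. $\Box$

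\subsection{Observing Valuations}

Suppose now that demand is generated by a Poisson stream of customers with independent, identically distributed valuation vectors. Each customer buys the product with the largest surplus if that surplus is nonnegative, with ties broken by index. Suppose also that the seller sees each customer's valuations after the purchase decision. Lemmas \ref{lem:loss} and \ref{lem:sell} remain valid, since the sales still have intensity $f(p_t)$.

\begin{theorem}\label{th:bids}
With observed valuations, one policy has loss at most $Cn^{1/3}\log n$ whenever $f\in\Gamma$, and at most $C(\log n)^4$ whenever $f\in\Gamma^\infty$.
\end{theorem}

\noindent{\bf Proof.} See Appendix \ref{app:bids}. $\Box$

\medskip
So for an analytic family, observing valuations saves the whole factor $V_n(\Lambda)$, up to logarithms. On the hard family of \cite{wdy}, the loss falls from $\sqrt n$ to a power of $\log n$. The agreement of rates noted in \cite{wdy} was with the bidding model of \cite{awy}, which has a different demand model and benchmark. It does not persist when the two kinds of feedback are compared in the same model.

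\section{Conclusion and Future Work}

For analytic demand with strongly concave revenue, a collection of revenue guarantees can be met by one policy exactly when it can be met two demand functions at a time, up to logarithmic factors in the losses and the season length. This turns the design of a learning policy into the verification of a deterministic inequality. The values of a parametric model, of scarcity and of protection against misspecification all follow from that inequality.

Three questions remain open. The first is how far the logarithmic factors can be reduced. The second is what replaces pairs for general profiles under finite smoothness, where Proposition \ref{prop:needle} shows that searching among many alternatives has a cost of its own. The third is for which families and profiles the algorithm can be implemented in polynomial time.

\section{Appendix}

Assumption 1 implies that $\phi_f$ is bounded by $C$ and is $C$-Lipschitz. It also implies that
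$$|\phi_f(p)-\phi_g(p)|\le C\big(|f(p)-g(p)|+\|\nabla f(p)-\nabla g(p)\|\big).$$
We use these facts without further mention.

\subsection{Proof of Lemma \ref{lem:loss}}

Let $\psi(p)=(p-\mu_f)\cdot f(p)$ and $\psi(p_\infty)=0$. Since $N$ has intensity $f(p_t)$,
\begin{equation}\label{identity}
L_n^\pi(f)=E_f\int_0^n\big(\psi(p_f)-\psi(p_t)\big)dt+nE_f\,\mu_f\cdot(y_f-\hat y).
\end{equation}
The last term is nonnegative because $\hat y\in Y$. For $p\in P$ we have
$$m|p-p_f|^2\le\psi(p_f)-\psi(p)\le C|p-p_f|^2.$$
The left inequality is item 3 of Assumption 1. The right one holds because $\nabla\psi$ is $C$-Lipschitz and vanishes at $p_f$.

To treat $p_\infty$, let $a_f=p_f-\mu_f$. Then $y_f=-\nabla f(p_f)^\top a_f$, so $|a_f|\ge m/M$ and $\psi(p_f)=a_f\cdot y_f\ge m|a_f|^2\ge c$. The first term of (\ref{identity}) therefore lies between $cE_fZ_f(n)$ and $CE_fZ_f(n)$.

It remains to bound $nE_f|\hat y-y_f|^2$. The vector $N(n)-ny_f$ is the sum of $\int_0^n(f(p_t)-y_f)dt$ and a martingale term whose second moment is at most $dMn$. By the Cauchy--Schwarz inequality, $nE_f|\hat y-y_f|^2\le C+CE_fZ_f(n)$. $\Box$

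\subsection{Proof of Lemma \ref{lem:stable}}

Write $\eta=\eta(f,g)$ and $\delta=|p_f-p_g|$. We have $|g(p_f)-y_f|\le\eta$ and $|\phi_g(p_f)-\mu_f|\le C\eta$. Hence
$$|y_f-y_g|+|\mu_f-\mu_g|\le C(\eta+\delta).$$
Apply item 3 of Assumption 1 to $g$ at $(p_f,p_g)$ and at $(p_g,p_f)$, and add. This gives
$$(\phi_g(p_f)-\mu_g)\cdot(g(p_f)-y_g)\le-2m\delta^2.$$
Replacing $\phi_g(p_f)$ by $\mu_f$ and $g(p_f)$ by $y_f$, we obtain
$$\mu_f\cdot(y_f-y_g)+\mu_g\cdot(y_g-y_f)+2m\delta^2\le C\eta(\eta+\delta).$$
All three terms on the left are nonnegative. So $\delta\le C\eta$, and the lemma follows. $\Box$

\subsection{Proof of Lemma \ref{lem:round}}

Let $z_j(y)=x_j-A_jy$ be the slack of resource $j$, and let $\bar A=\max_j|A_j|$ be the largest row norm. Since $y_f>0$, linear programming duality gives multipliers $\beta_j\ge0$, depending on $f$, with
$$\mu_f\cdot(y_f-y)=\sum_j\beta_jz_j(y)\quad\mbox{for all }y.$$
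For a set $I$ of resources let $Y_I=\{y\in Y:z_j(y)=0\mbox{ for all }j\in I\}$. If $Y_I$ is empty, then $\min_{y\in Y}\max_{j\in I}z_j(y)>0$ by compactness. If not, Hoffman's bound \cite{hoffman} gives $\mathrm{dist}(y,Y_I)\le C\max_{j\in I}z_j(y)$ for $y\in Y$. There are finitely many sets $I$.

Take $I=\{j:z_j(y_0)\le2\bar A\rho\}$. If $\rho$ is below a constant $\rho_0$, then $Y_I$ is nonempty. We let $\bar y$ be its point nearest to $y_0$, so that $|\bar y-y_0|\le C\rho$. Let $y\in Y$ satisfy $|y-y_0|\le\rho$. For $j\in I$ we have $z_j(\bar y)=0$. For $j\notin I$ we have $z_j(y)\ge\bar A\rho$, and therefore
$$z_j(\bar y)\le z_j(y)+C\bar A\rho\le Cz_j(y).$$
Also $|\bar y-y_f|^2\le2|y-y_f|^2+C\rho^2$. Together these give the claim.

If $\rho\ge\rho_0$, take $\bar y=y_0$. The claim then holds because $G_f$ is bounded on $Y$. $\Box$

\subsection{Proof of Lemma \ref{lem:grid}}\label{app:grid}

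The cubes with diameter above $\epsilon n^{-1/(2\bar s)}$ number at most $C_\epsilon n^{d/(2\bar s)}\le C_\epsilon n^{d/(2s)}$. Any other cube that is split satisfies
$$\mathrm{diam}\,Q>\epsilon\big(h/\sigma+\mathrm{dist}(q,Q)\big).$$
There are at most $C_\epsilon$ such cubes of each size. Since $h/\sigma\ge n^{-1/2}$, there are at most $C_\epsilon\log n$ sizes. Each final cube carries at most $C(\log n)^d$ grid points, which proves the count.

Let $u=f-g$ and let $p$ lie in a final cube $Q$. Then $\mathrm{diam}\,Q\le\epsilon w(p)/\sigma$, so $w\le2w(p)$ on $Q$. Both functions survive, so $|u|\le4\omega w(p)$ at the grid points of $Q$.

Write $p$ as a convex combination of the vertices of $Q$. Since $\nabla u$ is $2M$-Lipschitz,
$$|u(p)|\le4\omega w(p)+M(\mathrm{diam}\,Q)^2.$$
This gives (\ref{rough}).

Now suppose that $f,g\in\Gamma^s$. Interpolation at $\bar s$ Chebyshev nodes has norm at most $K=1+\log\bar s$ as an operator in the supremum norm \cite{rivlin}. In one coordinate, its error on $u_i$ is at most $2(M\,\mathrm{diam}\,Q)^{\bar s}\le2(M\epsilon)^{\bar s}n^{-1/2}$. Interpolating the coordinates one after another gives
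$$|u_i(p)|\le4K^d\omega w(p)+2dK^{d-1}(M\epsilon)^{\bar s}n^{-1/2}\le4\epsilon^2w(p)+2d\,(2^dM\epsilon)^{\bar s}n^{-1/2},$$
where we used $K\le2^{\bar s}$. If $2^dM\epsilon\le1$, this is at most $C\epsilon w(p)$, because $w\ge n^{-1/2}$. $\Box$

\subsection{The Perturbation in Theorem \ref{th:robust}(c)}\label{app:perturb}

Let $f\in\Gamma(2m,M/2)$ and $g(p)=f(p)+D(p-p_f)$. We show that $g\in\Gamma(m,M)$ when $\|D\|$ is below a constant. Items 1 and 2 of Assumption 1 are immediate.

For item 3, fix $p$ and consider the function
$$p'\mapsto(p'-\phi_g(p))\cdot g(p')-(p'-\phi_f(p))\cdot f(p').$$
Its gradient vanishes at $p'=p$ and is $C\|D\|$-Lipschitz. So item 3 holds for $g$ with constant $2m-C\|D\|\ge m$.

For item 4, let $p'$ maximize $p\cdot g(p)$ subject to $g(p)\in Y$. The price $p_f$ is feasible for this problem. Item 3 for $g$ and the optimality of $y_f$ give
$$m|p'-p_f|^2\le\phi_g(p_f)\cdot(g(p')-y_f)\le(\phi_g(p_f)-\mu_f)\cdot(g(p')-y_f)\le C\|D\|\,|p'-p_f|.$$
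Hence $p'$ is at distance at least $m$ from the boundary of $P$. Near $p'$ the map $g$ is a diffeomorphism. The first-order condition for maximizing revenue over the convex set $Y$ is then item 4, with $p_g=p'$. $\Box$

\subsection{Proof of Theorem \ref{th:bids}}\label{app:bids}

We may assume that $n$ is large. The policy updates at the times $t=n2^{-k}$ with $k\ge1$ and $t\ge(\log n)^2$. Before the first update it posts an arbitrary fixed price.

Let $t\hat f_t(p)$ count, for each product, the customers up to time $t$ who would have bought it at the price $p$. Put $\ell=(\log n/t)^{1/3}$, and let $e_j$ be the $j$th unit vector. Call $g\in\Gamma$ \emph{consistent} if
$$|(g-\hat f_t)(p)|\le C_0\sqrt{\log n/t},\qquad |(g-\hat f_t)(p+\ell e_j)-(g-\hat f_t)(p)|\le C_0\ell^2$$
for all points $p$ of a lattice of mesh $1/n$ in $P$ and all $j$ with $p+\ell e_j\in P$.

The policy picks a consistent $g$, from $\Gamma^\infty$ if possible, and posts $p_g$ until the next update. If no $g$ is consistent, it posts $p_\infty$ for the rest of the season. At the last update $\tau=n/2$ it enters Step 3 with $q^*=p_g$ and $\bar y=y_g$.

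Raising the $j$th price can only remove buyers from product $j$ and add buyers to other products. So each coordinate of $t(\hat f_t(p+\ell e_j)-\hat f_t(p))$ is, up to sign, a Poisson variable with mean at most $tM\ell$. By (\ref{poisson}) and a union bound, for large $C_0$ the true $f$ is consistent at all updates with probability at least $1-1/(2n)$.

On this event, $u=f-g$ satisfies $|u|\le C\sqrt{\log n/t}$ on $P$. The difference quotients at the lattice point nearest to $p_f$ give $\|\nabla u(p_f)\|\le C\ell$. Thus
$$\eta(f,g)\le C(\log n/t)^{1/3}.$$

If $f\in\Gamma^\infty$, then also $g\in\Gamma^\infty$. Restrict $u_i$ to the segment through $p_f$ in direction $e_j$ with half-length $r=\min\{m,1/(3M)\}$. There it is within $2/n$ of its Taylor polynomial at $p_f$ of degree $\lceil\log n\rceil$. Bernstein's inequality \cite{rivlin} states that a polynomial $R$ of degree $l$ satisfies $|R'(0)|\le(l/r)\max_{[-r,r]}|R|$. Therefore, in this case,
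$$\eta(f,g)\le C(\log n)^{3/2}/\sqrt t.$$

Set $n\rho^2=Cn^{1/3}\log n$ in the general case and $n\rho^2=C(\log n)^4$ in the analytic case. Summing over the updates and using Lemma \ref{lem:stable} gives the first, third and fourth bounds in (\ref{handover}). Applying (\ref{poisson}) to the sales between updates shows that, outside a further event of probability $1/(2n)$,
$$|N(\tau)-\tau y_f|\le C\sqrt{n\log n}+M\sqrt{nZ_f(\tau)}\le Cn\rho.$$
After enlarging $\rho$ by a constant factor, Lemma \ref{lem:sell} completes the proof. $\Box$

\end{document}
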